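# Dueling Bandit under Post-Action Attack: Optimal Defense and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the $K$-armed dueling bandit problem with a Condorcet winner when an attacker sees each selected pair and its outcome and may flip up to $A$ outcomes. For known $A$, Lyu, Yang, Liu and Lai obtained regret $O(K^2\ln T+A\sqrt{\ln T})$ after a burn-in exponential in $K^4$. We give a defense whose regret, with probability $1-\delta$ and at every horizon $T$, is $O\big(\sum_i A/\Delta_i+\sum_i\ln(\ln(e/\Delta_i)/\delta)/\Delta_i^2\big)$, where $\Delta_i$ is the gap between the winner and arm $i$. The constant is universal, and there is no burn-in and no $K^2$ term. The same algorithm has gap-weighted regret at most $16KA+O\big(\sum_i\ln(\ln(e/\Delta_i)/\delta)/\Delta_i\big)$, so the attack term carries no logarithm. By attacking arbitrary learners, we show that both bounds are optimal for every list of gaps, up to a universal constant and the iterated logarithm in the stochastic term. We also characterize the nondecreasing regret weights for which such a guarantee is possible, and the algorithm attains it for all of them at once.**

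***Index Terms*—dueling bandit, post-action attack, robust defense, regret lower bound.**

## I. Introduction

In a multi-armed bandit (MAB) problem [1], a learner repeatedly chooses among actions of unknown quality and observes a numerical reward. The dueling bandit problem [2] replaces the reward by the result of a comparison between two chosen arms. This suits ranking and recommendation, where preferences are easier to collect than scores.

A standard assumption is that one arm, the Condorcet winner, beats each other arm $i$ with probability $\frac12+\Delta_i>\frac12$. With honest feedback, logarithmic regret is attainable [3], [4]. The winner can also be identified from $\sum_i\Delta_i^{-2}\ln(1/\delta)$ duels up to logarithmic factors [5], and from fewer on favorable matrices [6]. Two regret measures are in use. The *convergence regret* counts plays of suboptimal arms, and the *weighted regret* charges $\Delta_i$ for each play of arm $i$.

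Corrupted comparisons were first studied for a pre-action attacker, who commits to its flips before seeing the selected pair. Agarwal et al. [7] gave a robust algorithm for this model. Saha and Gaillard [8] improved the expected weighted regret to $O(\sum_i\ln T/\Delta_i)$ plus a constant times the number of corruptions. These bounds also count corruptions of pairs that are never played. They therefore do not cover a post-action attacker, who pays only for flips that the learner observes.

Post-action attacks defeat standard MAB algorithms at small cost [9]. For MAB with a known budget $A$, elimination with widened confidence intervals [10] has regret $O(\sum_i\ln T/\Delta_i+KA)$, and Wang et al. [11] proved this bound together with a matching lower bound. For dueling bandits we know of three guarantees.

1. Lyu et al. [12], the closest work, proposed Attack-Aware RUCB (AA-RUCB). Their Theorem IV.3 bounds the convergence regret by $O(K^2\ln T+A\sqrt{\ln T})$. This notation hides the smallest gap $\Delta^*$ and an additive term $\exp(K^4/\alpha^2)$, where $\alpha$ is the exploration parameter.
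2. Di, He and Gu [13] obtained weighted regret $\tilde O((d\sqrt T+dA)/\kappa)$. They require preferences generated by $d$-dimensional linear utilities through a link function of slope at least $\kappa$, which a general Condorcet matrix need not satisfy.
3. Adversarial bandits under post-action attack were studied by Yang et al. [14] and, for adaptive rewards, by Di and Gu [15]. Playing two copies of the latter algorithm against each other, as in [16], [8], gives weighted regret $O\big(KA\ln(KT)+\sqrt{KT\ln(KT)\ln(KT/\delta)}\big)$.

In this paper, we determine the price of a post-action attack under the Condorcet assumption alone. We propose Attack-Aware Self-Play Elimination (AA-SPE). Write $\ell(x)=\ln(\ln(e/x)/\delta)$. With probability $1-\delta$, at all horizons, its convergence regret and weighted regret are at most
$$O\Big(\sum_{i}\frac{A}{\Delta_i}+\sum_i\frac{\ell(\Delta_i)}{\Delta_i^2}\Big)\qquad\text{and}\qquad 16KA+O\Big(\sum_i\frac{\ell(\Delta_i)}{\Delta_i}\Big),$$
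respectively. The first bound removes the burn-in and the horizon from the bound of [12]. It also saves a factor of order $K$ in both terms whenever that bound is nontrivial. The weighted regret is in addition at most $16KA+O\big(\sqrt{KT\ln(\ln(e+T/K)/\delta)}\big)$, which improves both terms of the third guarantee above.

We complement the defense with attacks on arbitrary learners. They show that the attack terms $\sum_iA/\Delta_i$ and $KA$ are optimal for every list of gaps. They also show that an arm of gap $\Delta$ can be forced to be played $\Omega(KA/\Delta)$ times. Hence the arm-by-arm argument used for MAB cannot yield our bounds.

Section II states the model. Section III presents the attacks and the resulting lower bounds. Section IV presents AA-SPE and the main result, Theorem IV.3. Section V concludes, and the proofs are in the Appendix.

## II. Problem Formulation

### A. Dueling Bandit Problem

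There are $K\ge2$ arms and an unknown matrix $\mathbf P=[p_{ij}]$ with entries in $[0,1]$ and $p_{ij}+p_{ji}=1$. We label the Condorcet winner as arm 1, so that $\Delta_i=p_{1i}-\frac12>0$ for $i\ne1$ and $\Delta_1=0$. Let $\Delta^*=\min_{i\neq1}\Delta_i$. No transitivity is assumed.

In round $t$ the learner selects $(c_t,d_t)\in[K]^2$. Given the past and this pair, $c_t$ wins with probability $p_{c_td_t}$. Let
$$N_i(T)=\sum_{t=1}^T\big(\mathbb 1_{\{c_t=i\}}+\mathbb 1_{\{d_t=i\}}\big).$$
For a weight function $f:(0,\frac12]\to(0,\infty)$, define
$$R_f(T)=\sum_{i\ne1}f(\Delta_i)N_i(T).\tag{1}$$
The choice $f\equiv1$ gives the convergence regret $R(T)$ of [12]. The choice $f(x)=x$ gives the weighted regret $R_\Delta(T)$.

We call $f$ *admissible* if $f(x)$ is nondecreasing and $f(x)/x$ is nonincreasing. Examples are $x^\theta$ for $0\le\theta\le1$, and $\min\{x,\varepsilon\}$ for $\varepsilon>0$.

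### B. Post-action Attack

We use the model of [12]. The attacker knows $\mathbf P$, the algorithm and the whole past. It sees the current pair and its true outcome, and then decides whether to report the opposite outcome. It cannot see future randomness. It makes at most $A$ flips in total, where the integer $A\ge0$ is known to the learner.

For lower bounds we need only a weak notion of success. A learner is *$(A,\delta)$-robust* if, for every matrix with a Condorcet winner and every attacker with budget $A$, it plays the winner infinitely often with probability at least $1-\delta$. Any guarantee that $R(T)=o(T)$ with probability $1-\delta$ implies this property.

## III. Post-Action Attack on Arbitrary Learners

### A. Attack Strategy

Suppose the true matrix is $\mathbf Q$, with Condorcet winner $i$. Let $\mathbf P$ be a decoy matrix that agrees with $\mathbf Q$ outside row and column $i$ and satisfies $p_{ij}\le q_{ij}$ for all $j$.

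The *masking attack* flips each win of $i$ over $j\neq i$ with probability $1-p_{ij}/q_{ij}$, as long as its budget lasts. Without a budget limit, the reported outcomes follow $\mathbf P$ exactly, and a duel between $i$ and $j$ is flipped with probability $q_{ij}-p_{ij}$.

Making one instance imitate another is a standard device [9], [11], [12], [17]. Our first theorem combines it with the row-wise change of measure of [4].

### B. Attack Cost and Regret Analysis

Fix $\mathbf P$ with Condorcet winner 1. For $i\ne1$, let $\Gamma_i=\max_jp_{ji}-\frac12\ge\Delta_i$. Form $\mathbf Q^i$ from $\mathbf P$ by setting
$$q_{ij}=1-q_{ji}=\max\{p_{ij},\tfrac12+\tfrac12\Gamma_i\},\qquad j\ne i.$$
Arm $i$ is the Condorcet winner of $\mathbf Q^i$.

**Theorem III.1.** *Let $0<\delta\le2^{-8}$, $T\in\mathbb N\cup\{\infty\}$, and*
$$n_i=\frac1{108}\Big(\frac A{\Gamma_i}+\frac{\ln(1/\delta)}{\Gamma_i^2}\Big).$$
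*Suppose a learner satisfies $\Pr(N_i(T)\le n_i)\le\delta$ on $\mathbf Q^i$, for every $i\ne1$ and every attacker with budget $A$. Then on $\mathbf P$, with no attack, every weight function $f$ satisfies*
$$\Pr\Big(R_f(T)\ge\frac12\sum_{i\ne1}f(\Delta_i)n_i\Big)\ge\frac12.\tag{2}$$
*In particular, (2) holds with $T=\infty$ for every $(A,\delta)$-robust learner.*

*Proof.* See Appendix A. □

The idea is that a learner who abandons arm $i$ early on $\mathbf P$ also abandons it on a masked copy of $\mathbf Q^i$, where $i$ is the winner.

Every list of gaps is realized by a matrix with $\Gamma_i=\Delta_i$ for all $i$, namely the one in which suboptimal arms are tied. The equality also holds for every strongly stochastically transitive matrix. On all these matrices, a robust learner has, each with probability at least $\frac12$,
$$R(\infty)\ge\frac1{216}\sum_{i\ne1}\Big(\frac A{\Delta_i}+\frac{\ln(1/\delta)}{\Delta_i^2}\Big),\qquad R_\Delta(\infty)\ge\frac1{216}\Big((K-1)A+\sum_{i\ne1}\frac{\ln(1/\delta)}{\Delta_i}\Big).\tag{3}$$

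The next theorem shows that a single arm can cost a factor of order $K$ more than its share of (3).

**Theorem III.2.** *Let $A\ge1$, $\delta\le\frac18$, $0<x\le\frac12$ and $0<\varepsilon\le x/K$. For every $(A,\delta)$-robust learner, there are a matrix with one gap $x$ and $K-2$ gaps $\varepsilon$, and an attacker with budget $A$, such that the arm with gap $x$ is played more than $KA/(24x)$ times with probability at least $\frac14$.*

*Proof.* See Appendix B. □

Here the attacker makes all arms look tied. Only one opponent can expose the arm with the large gap, so the attacker pays for only about a $1/K$ fraction of that arm's duels.

## IV. Defense

AA-SPE keeps one score per arm. It draws both arms from a common distribution, which favors high scores but gives every active arm a constant multiple of the uniform probability. An arm is removed when its score falls too low, and the scores are reset whenever the active set has halved.

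The components have precedents. Self-play is used in [16], [8], and an importance-weighted update of both winner and loser appears in [18]. We also use the log-barrier regularizer [19], uniform exploration [20], elimination with a budget margin [10], [11], halving epochs [21], and a stitched time-uniform boundary [22]. The new step is Lemma IV.1, which shows that elimination pays for exploration at a constant rate.

For $\delta\in(0,\frac12]$ and $\tau\ge0$, define
$$L_r=\ln\frac{2r^2}{\delta},\qquad \beta(\tau)=\min_{r\in\{2,3,\dots\}}\big\{2^{1-r}\tau+2^rL_r\big\}.\tag{4}$$
The function $\beta$ is nondecreasing. Since $L_r\ge2$, the AM–GM inequality gives
$$\beta(\tau)\ge\max\{8,\,4\sqrt\tau\}.\tag{5}$$
For sets of arms $S\subseteq U$ with $|U|=m$, let
$$\mathcal W(U,S)=\Big\{w\in[1,\infty)^U:\ \sum_{i\in U}w_i=2m,\ \ w_i=1\text{ for }i\in U\setminus S\Big\}.$$

---

**Algorithm 1** *Attack-Aware Self-Play Elimination (AA-SPE)*

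**Input:** budget $A$ and confidence parameter $\delta\in(0,\frac12]$.

1. Set $S\leftarrow[K]$ and $\tau\leftarrow0$.
2. If $S=\{i\}$, play $(i,i)$ forever. Otherwise start an epoch: set $U\leftarrow S$, $m\leftarrow|S|$, and $G_i\leftarrow0$ for $i\in U$.
3. While $|S|>m/2$, play one round as follows.
   - (a) Set $\tau\leftarrow\tau+1/m$.
   - (b) Let $v$ maximize $\sum_{i\in U}\big(w_iG_i+\beta(\tau)\ln w_i\big)$ over $w\in\mathcal W(U,S)$.
   - (c) Draw $c,d$ independently from $\pi_i=v_i/(m+|S|)$, $i\in S$, and play $(c,d)$.
   - (d) If $c\ne d$, let $a$ be the reported winner and $b$ the reported loser. Set $G_a\leftarrow G_a+1/v_a$ and $G_b\leftarrow G_b-1/v_b$. If now $G_b<-2A-2\beta(\tau)$, remove $b$ from $S$.
4. Return to Step 2.

---

The weights in Step 3(b) are $v_i=\max\{1,\beta(\tau)/(\nu-G_i)\}$ for $i\in S$, where $\nu>\max_{i\in S}G_i$ is determined by $\sum_{i\in S}v_i=m+|S|$. The algorithm thus stores $O(K)$ numbers and solves one monotone scalar equation per round. It does not need the horizon or the gaps.

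Let $S_t$ be the active set at the start of round $t$, and $G^t$ the score vector after Step 3(d) of that round. Let $\tau_t$ and $\pi_t$ be the clock and the distribution used in the round, and put $\beta_t=\beta(\tau_t)$.

The first lemma is deterministic.

**Lemma IV.1.** *For every sequence of sampled pairs and reported outcomes, every round $t$ of an epoch, and every $j\in S_t$,*
$$G_j^t\le2A+4\beta_t.$$

*Proof.* See Appendix C. □

The proof uses the optimal value in Step 3(b) as a potential. A duel leaves $\sum_iv_iG_i$ unchanged whichever outcome is reported, so the potential stays $O(m\beta_t)$. Elimination bounds all scores from below. The surplus weight $m$ could be placed entirely on arm $j$, so $G_j$ can be at most of the order of the elimination depth.

The second lemma shows that the score of the Condorcet winner records the regret. Put
$$g_t=\Delta_{c_t}+\Delta_{d_t},\qquad D_t=\sum_{i\in S_t}\pi_{t,i}\Delta_i.$$

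**Lemma IV.2.** *With probability at least $1-\delta$, arm 1 is never removed, and for every round $t$ of an epoch of size $m$ that began in round $s$,*
$$G_1^t\ge\frac1{2m}\sum_{u=s}^t(g_u+2D_u)-2A-2\beta_t.\tag{6}$$

*Proof.* See Appendix D. □

Because $v_1\ge1$, a flip changes the winner's score by at most 2, however it is timed. This is why the attack term has no logarithm. Only one martingale has to be controlled, so no union bound over arms or epochs is needed.

We can now state the main theorem. Define
$$\ell(x)=\ln\frac{\ln(e/x)}\delta,\qquad H(x)=\frac Ax+\frac{\ell(x)}{x^2}.$$

**Theorem IV.3.** *There is a universal constant $C$ with the following property. For every $K\ge2$, $A\ge0$, $\delta\in(0,\frac12]$, every matrix with Condorcet winner 1, and every attacker with budget $A$, AA-SPE satisfies all of the following with probability at least $1-\delta$.*

*(i) After at most $C\sum_{i\ne1}H(\Delta_i)$ rounds, only arm 1 is active.*

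*(ii) For all $T$ and all admissible $f$,*
$$R_f(T)\le C\sum_{i\ne1}f(\Delta_i)H(\Delta_i).\tag{7}$$
*In particular,*
$$R(T)\le C\sum_{i\ne1}\Big(\frac A{\Delta_i}+\frac{\ell(\Delta_i)}{\Delta_i^2}\Big).\tag{8}$$

*(iii) For all $T$,*
$$R_\Delta(T)\le16KA+C\min\bigg\{\sum_{i\ne1}\frac{\ell(\Delta_i)}{\Delta_i},\ \sqrt{KT\ln\frac{\ln(e+T/K)}{\delta}}\bigg\}.\tag{9}$$

*The conclusions remain true if $A$ bounds only the flips in duels involving arm 1, and all other duels may be flipped without limit.*

*Proof.* See Appendix E. □

Together, the two lemmas bound the weighted regret of an epoch of size $m$ by $O(m(A+\beta_t))$. More than $m/2$ arms remain active throughout the epoch, so each round costs at least a constant times a quantile of the gaps. This bounds the length of the epoch. Summing over the geometrically shrinking epochs turns these quantiles into a sum over arms. We have not optimized $C$, and the value given by the proof is large.

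By Theorem III.1, the term $A\sum_if(\Delta_i)/\Delta_i$ in (7) is optimal up to a universal constant, for every list of gaps, every admissible $f$ and every $\delta\le2^{-8}$. If also $\delta\le1/\ln(e/\Delta^*)$, then $\ell(\Delta_i)\le2\ln(1/\delta)$, and the whole bound is optimal in the same sense.

To compare with AA-RUCB, fix $\alpha$ and let $K\ge3$. After rationalizing its denominator, the explicit bound [12, Eq. (26)] is seen to be of order at least
$$e^{K^4/\alpha^2}+\frac{K^2\ln T}{(\Delta^*)^2}+\frac{A\sqrt{\ln T}}{\Delta^*}.$$
That bound is below the trivial value $2T$ only when $\sqrt{\ln T}>K^2/\alpha$, and its attack term is then $\Omega(K^2A/\Delta^*)$. The attack term in (8) is $O(KA/\Delta^*)$ at every horizon.

Bounds in expectation follow directly.

**Corollary IV.4.** *For $T\ge2$, AA-SPE with $\delta=1/T$ satisfies, with universal implied constants,*
$$\mathbb E R(T)=O\Big(\sum_{i\ne1}\Big(\frac A{\Delta_i}+\frac{\ln T}{\Delta_i^2}\Big)\Big),\qquad \mathbb E R_\Delta(T)\le16KA+O\Big(\sum_{i\ne1}\frac{\ln T}{\Delta_i}\Big).$$

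*Proof.* If $\Delta^*<1/T$, use $R(T)\le2T$ and $R_\Delta(T)\le T$. Otherwise $\ell(\Delta_i)=O(\ln T)$, and the failure event in Theorem IV.3 contributes at most 2. □

Finally, no algorithm can extend (7) to an essentially larger class of weights.

**Theorem IV.5.** *Fix $\delta\in(0,\frac18]$ and a nondecreasing weight function $f$. The following are equivalent.*

*(a) There is a constant $C_f$ such that, for every $K$ and $A$, some learner achieves $R_f(\infty)\le C_f\sum_{i\ne1}f(\Delta_i)H(\Delta_i)$ with probability at least $1-\delta$, on every matrix with a Condorcet winner and against every attacker with budget $A$.*

*(b) $f$ is within constant factors of an admissible function.*

*Proof.* See Appendix F. □

For example, the guarantee is attainable for $f(x)=x^\theta$ with $\theta\ge0$ exactly when $\theta\le1$. The convergence regret and the weighted regret are the two ends of this range.

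## V. Conclusion

With a known budget $A$, post-action attacks add $\Theta(\sum_iA/\Delta_i)$ to the convergence regret and $\Theta(KA)$ to the weighted regret, in the worst case over matrices with any given list of gaps. One algorithm attains both rates without knowing the horizon, and it tolerates arbitrary manipulation of duels between suboptimal arms.

Our upper and lower bounds can differ on an individual matrix in which an arm loses much more heavily to another suboptimal arm than to the winner, that is, when $\Gamma_i\gg\Delta_i$. The optimal attack term for such matrices remains open, as do the sharp numerical constants.

## Appendix

### A. Proof of Theorem III.1

Fix $i\ne1$ and let $B_i=\{N_i(T)\le n_i\}$. We first show that $\Pr_{\mathbf P}(B_i)\le\frac14$. The number $n_i$ is a convex combination of $A/(12\Gamma_i)$ and $\ln(1/\delta)/(96\Gamma_i^2)$, so at least one of the following cases applies. In both we use $0\le q_{ij}-p_{ij}\le\frac32\Gamma_i$.

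*Case 1: $n_i\le A/(12\Gamma_i)$.* Here $A>0$. Run the masking attack on $\mathbf Q^i$ with decoy $\mathbf P$ and no budget limit. The learner's transcript then has the same law as on $\mathbf P$.

Let $F$ count the flips in rounds $t\le T$ with $N_i(t)\le n_i$. Whether a round is counted is determined before its outcome is drawn, and at most $n_i$ counted rounds involve $i$. Hence $\mathbb EF\le\frac32\Gamma_in_i\le A/8$, and $\Pr(F>A)\le\frac18$.

On $B_i\cap\{F\le A\}$, the attacker with budget $A$ and the same randomness produces the same transcript up to $T$. The hypothesis therefore gives $\Pr_{\mathbf P}(B_i)\le\delta+\frac18\le\frac14$.

*Case 2: $n_i\le\ln(1/\delta)/(96\Gamma_i^2)$.* Compare $\mathbf P$ and $\mathbf Q^i$ with no attack. Whenever $q_{ij}\ne p_{ij}$ we have $q_{ij}\in(\frac12,\frac34]$, so the Bernoulli divergence satisfies
$$\mathrm{kl}(p_{ij},q_{ij})\le\frac{(p_{ij}-q_{ij})^2}{q_{ij}(1-q_{ij})}\le12\Gamma_i^2.$$

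Stop the transcript at $T$, or just before the outcome of the round in which $N_i$ first exceeds $n_i$, whichever comes first. The stopped transcript determines $B_i$ and contains at most $n_i$ outcomes involving $i$. By the chain rule, the divergence between its two laws is at most $12\Gamma_i^2n_i\le\frac18\ln(1/\delta)$. For $T=\infty$ this follows by taking the limit over finite initial segments.

Data processing, the inequality $\mathrm{kl}(a,b)\ge a\ln(1/b)-\ln2$, and the hypothesis $\Pr_{\mathbf Q^i}(B_i)\le\delta$ now give
$$\Pr\nolimits_{\mathbf P}(B_i)\le\frac18+\frac{\ln2}{\ln(1/\delta)}\le\frac14.$$

To finish, let $W=\sum_{i\ne1}f(\Delta_i)n_i$ and $X=\sum_{i\ne1}f(\Delta_i)n_i\mathbb 1_{B_i}$. Then $R_f(T)\ge W-X$ and $\mathbb EX\le W/4$. Markov's inequality gives $\Pr(X\le W/2)\ge\frac12$, which proves (2). □

### B. Proof of Theorem III.2

For distinct arms $i,j$, let $\mathbf Q^{ij}$ be the matrix in which $i$ beats $j$ with gap $x$, $i$ beats every other arm with gap $\varepsilon$, and all remaining pairs are tied. Run the masking attack on $\mathbf Q^{ij}$ with the all-ties decoy and no budget limit. The law of the learner's transcript does not depend on $(i,j)$.

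Put $n=KA/(24x)$. Let $\theta_i$ be the first round $t$ with $N_i(t)>n$, and set $\theta_i=\infty$ if there is none. Among the rounds $t<\min\{\theta_i,\theta_j\}$, let $X_{ij}$ count the duels between $i$ and $j$, and let $F_{ij}$ count the flips.

Whether a round belongs to this range is determined before its outcome, and at most $n$ rounds in the range involve $i$. Thus
$$\mathbb EF_{ij}\le x\,\mathbb EX_{ij}+\varepsilon n.$$
For each $j$ we have $\sum_{i\ne j}X_{ij}\le n$ on every transcript. The average of $\mathbb EF_{ij}$ over ordered pairs is therefore at most
$$\frac{xn}{K-1}+\varepsilon n\le\frac{3xn}K=\frac A8.$$
So the average of $\Pr(F_{ij}>A)$ is at most $\frac18$. The average of $\Pr(\theta_j\le\theta_i)$ is at least $\frac12$. Hence some pair $(i,j)$ satisfies
$$\Pr(\theta_j\le\theta_i,\ F_{ij}\le A)\ge\tfrac38.$$

On this event, the attacker with budget $A$ produces the same observations before round $\theta_j$. If $\theta_j<\infty$, the learner also selects the same pair in that round, so $N_j(\infty)>n$. If $\theta_j=\infty$, then $\theta_i=\infty$, and the winner $i$ is played only finitely often. By robustness, this second alternative has probability at most $\delta\le\frac18$. Therefore $\Pr(N_j(\infty)>n)\ge\frac14$. □

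### C. Proof of Lemma IV.1

Consider an epoch with initial set $U$, size $m$ and first round $s$. Within this proof, $G^{s-1}=0$. Define
$$\Phi_t=\max_{w\in\mathcal W(U,S_t)}\sum_{i\in U}\big(w_iG_i^t+\beta_t\ln w_i\big).$$
Let $\Phi_t^-$ be the same maximum with $G^{t-1}$ in place of $G^t$. It is attained at the vector $v$ used in round $t$.

*Effect of one duel.* Write $\beta=\beta_t$. Take $w\in\mathcal W(U,S_t)$ and put $\rho_i=w_i/v_i$. First-order optimality of $v$ gives $\sum_i(G_i^{t-1}+\beta/v_i)(w_i-v_i)\le0$. Therefore
$$\sum_i\big(w_iG_i^{t-1}+\beta\ln w_i\big)\le\Phi_t^-+\beta\sum_i(\ln\rho_i-\rho_i+1),$$
and every term of the last sum is nonpositive. If $a$ is reported to beat $b\neq a$, then
$$\sum_iw_i(G_i^t-G_i^{t-1})=(\rho_a-1)-(\rho_b-1).$$
For $y=\pm1$,
$$\max_{\rho>0}\big\{y(\rho-1)+\beta(\ln\rho-\rho+1)\big\}=-y-\beta\ln(1-y/\beta),$$
with the maximum at $\rho=\beta/(\beta-y)$. Adding these two values gives
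$$\Phi_t-\Phi_t^-\le-\beta\ln(1-\beta^{-2})\le\frac{\beta}{\beta^2-1}\le\frac2{\beta_t}.\tag{10}$$
If $c_t=d_t$, the scores do not change and (10) holds trivially.

*Effect of changing the parameters.* Every feasible $w$ satisfies $0\le\sum_i\ln w_i\le m\ln2\le m$, by $w_i\geq1$ and Jensen's inequality. The feasible sets shrink during the epoch, and $\beta_t$ is nondecreasing. Hence
$$\Phi_s^-\le m\beta_s,\qquad \Phi_{t+1}^-\le\Phi_t+m(\beta_{t+1}-\beta_t).\tag{11}$$
Since $\tau_u\ge(u-s+1)/m$, inequality (5) gives
$$\sum_{u=s}^t\frac2{\beta_u}\le\frac12\sum_{n=1}^{t-s+1}\sqrt{\frac mn}\le\sqrt{m(t-s+1)}\le m\sqrt{\tau_t}\le\frac{m\beta_t}4.$$
Summing (10) and (11), we obtain
$$\Phi_t\le\tfrac54m\beta_t.\tag{12}$$

*Lower bound on the potential.* A score falls by at most 1 in a round. An arm is removed as soon as its score falls below the nonincreasing threshold $-2A-2\beta_t$, and its score is then frozen. So $G_i^t\ge-2A-2\beta_t-1$ for every $i\in U$.

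For $j\in S_t$, the vector with $w_j=m+1$ and all other entries equal to 1 is feasible. Therefore
$$\Phi_t\ge mG_j^t+\sum_{i\in U}G_i^t\ge mG_j^t-m(2A+2\beta_t+1).$$
Together with (12) and (5), this gives $G_j^t\le2A+\frac{13}4\beta_t+1\le2A+4\beta_t$. □

### D. Proof of Lemma IV.2

Let $\mathbb E_t$ denote expectation given everything that happened before round $t$, including the attacker's actions. Consider a round $t$ in an epoch of size $m$ with $1\in S_t$. Put $V=m+|S_t|$, so that $\frac32m\le V\le2m$.

If exactly one of $c_t,d_t$ is arm 1, let $x_t=1/v_1$ when arm 1 *truly* wins and $x_t=-1/v_1$ when it truly loses. Otherwise let $x_t=0$. Then
$$\mathbb E_tx_t=\sum_{j\in S_t\setminus\{1\}}2\pi_{t,1}\pi_{t,j}\frac{2\Delta_j}{v_1}=\frac{4D_t}V\ge\frac{2D_t}m,\qquad \mathbb E_tx_t^2\le\frac{2\pi_{t,1}}{v_1^2}\le\frac2V\le\frac4{3m}.$$
Set $\xi_t=x_t-g_t/(2m)$. Since $\mathbb E_tg_t=2D_t$,
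$$\mathbb E_t\xi_t\ge D_t/m.\tag{13}$$

Let $\zeta_t=\xi_t-\mathbb E_t\xi_t$. Because $g_t\in[0,1]$ and $m\ge2$, we have $|\zeta_t|\le\frac94$. The triangle inequality for standard deviations gives
$$\mathbb E_t\zeta_t^2\le\Big(\sqrt{\frac4{3m}}+\frac1{4m}\Big)^2\le\frac2m=2(\tau_t-\tau_{t-1}).$$
In all other rounds set $\zeta_t=0$. Put $\tau_0=0$, keep $\tau_t$ constant after the last epoch, and let $M_t=\sum_{u\le t}\zeta_u$.

For $0<\lambda\le\frac14$, the inequality $e^z\le1+z+z^2$ on $[-1,1]$ shows that both processes $\exp(\pm\lambda M_t-2\lambda^2\tau_t)$ are nonnegative supermartingales starting at 1. By Ville's inequality, such a process ever reaches $e^L$ with probability at most $e^{-L}$.

Apply this with $\lambda=2^{-r}$ and $L=L_r$, for both signs and all $r\ge2$. The total failure probability is at most $\sum_{r\ge2}\delta/r^2\le\delta$. Outside the failure event,
$$|M_t|\le\beta(\tau_t)\quad\text{for all }t\ge0.\tag{14}$$

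Assume (14), and let $t$ be a round with $1\in S_t$ in an epoch that began in round $s$. The actual increment of $G_1$ in round $u$ equals $x_u$ unless a duel involving arm 1 is flipped. In that case it differs from $x_u$ by at most $2/v_1\le2$. Using (13),
$$G_1^t\ge\sum_{u=s}^tx_u-2A\ge\sum_{u=s}^t\Big(\frac{g_u}{2m}+\frac{D_u}m\Big)+M_t-M_{s-1}-2A.$$
By (14), $M_t-M_{s-1}\ge-2\beta_t$, which gives (6). In particular $G_1^t\ge-2A-2\beta_t$, so arm 1 is not removed in round $t$. Induction on $t$ completes the proof. Only flips in duels involving arm 1 were counted. □

### E. Proof of Theorem IV.3

Work on the event of Lemma IV.2, which does not depend on $T$ or $f$. Fix $T$ and an admissible $f$. All sums over $k$ range over the epochs that have begun by round $T$.

At most one arm is removed per round, so the epoch sizes satisfy $m_1=K$ and $m_{k+1}=\lfloor m_k/2\rfloor$. Let $T_k$ be the number of rounds of epoch $k$ up to time $T$, and let $Y_k$ be the sum of $g_t$ over these rounds. The clock in the last of them is
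$$\sigma_k=\sum_{l\le k}T_l/m_l.$$
Rounds after the last epoch incur no regret.

*Step 1: one epoch.* Order the positive gaps as $\Delta_{(1)}\le\dots\le\Delta_{(K-1)}$. Put
$$h_k=\lfloor m_k/2\rfloor,\qquad j_k=\lceil h_k/2\rceil,\qquad \gamma_k=\Delta_{(j_k)},\qquad f_k=f(\gamma_k).$$
The sequences $\gamma_k$ and $f_k$ are nonincreasing.

In each round of epoch $k$, at least $h_k$ suboptimal arms are active. At least $h_k-j_k+1=\lfloor m_k/4\rfloor+1$ of them have gap at least $\gamma_k$, and each has sampling probability at least $1/(2m_k)$. Hence $D_t\ge\gamma_k/8$. Combining (6) with Lemma IV.1 for $j=1$ gives
$$Y_k+\tfrac14\gamma_kT_k\le m_k\big(8A+12\beta(\sigma_k)\big).\tag{15}$$

Choose the integer $r$ with $\gamma_k/768<2^{-r}\le\gamma_k/384$. Then $2\le r\le10\ln(e/\gamma_k)$. Since $\ell(\gamma_k)\ge1$, we get $L_r\le\ln200+2\ell(\gamma_k)\le8\ell(\gamma_k)$. Using this $r$ in (4), with $C_0=12\cdot768\cdot8$,
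$$Y_k+\tfrac14\gamma_kT_k\le\tfrac1{16}\gamma_km_k\sigma_k+m_k\Big(8A+\frac{C_0\ell(\gamma_k)}{\gamma_k}\Big).\tag{16}$$

*Step 2: summing the epochs.* Since $f_k$ is nonincreasing and $\sum_{k\ge l}m_k\le2m_l$,
$$\sum_kf_km_k\sigma_k=\sum_l\frac{T_l}{m_l}\sum_{k\ge l}f_km_k\le2\sum_lf_lT_l.\tag{17}$$
Multiply (16) by $f_k/\gamma_k$, sum over $k$, and apply (17). This gives
$$\sum_kf_k\Big(\frac{Y_k}{\gamma_k}+\frac{T_k}8\Big)\le\sum_km_kf_k\Big(\frac{8A}{\gamma_k}+\frac{C_0\ell(\gamma_k)}{\gamma_k^2}\Big).\tag{18}$$

*Step 3: from epochs to arms.* We claim that every nonnegative nonincreasing function $\varphi$ satisfies
$$\sum_km_k\varphi(\gamma_k)\le10\sum_{i\ne1}\varphi(\Delta_i).\tag{19}$$
We have $m_k\le2h_k+1\le5j_k$, and the sizes at least halve from one epoch to the next. So $\sum_{k:j_k\le J}m_k\le10J$ for every $J\ge1$. The sequence $j\mapsto\varphi(\Delta_{(j)})$ is a nonnegative combination of the sequences $j\mapsto\mathbb 1_{\{j\le J\}}$, and (19) follows by linearity.

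The function $f(x)H(x)=\frac{f(x)}x\big(A+\frac{\ell(x)}x\big)$ is nonincreasing. Therefore (18) and (19) give
$$\sum_kf_k\Big(\frac{Y_k}{\gamma_k}+\frac{T_k}8\Big)\le10C_0\sum_{i\ne1}f(\Delta_i)H(\Delta_i).\tag{20}$$

*Step 4: parts (i) and (ii).* With $f\equiv1$, inequality (20) gives $\sum_kT_k\le80C_0\sum_{i\ne1}H(\Delta_i)$ for every $T$. Since arm 1 is never removed, (i) follows.

Admissibility gives $f(x)\le f_k(1+x/\gamma_k)$ for all $x$. Hence
$$R_f(T)\le\sum_kf_k\Big(2T_k+\frac{Y_k}{\gamma_k}\Big)\le160C_0\sum_{i\ne1}f(\Delta_i)H(\Delta_i),$$
which is (ii).

*Step 5: part (iii).* Take $f(x)=x$ in (18). Using $\sum_km_k\le2K$ and (19) with $\varphi(x)=\ell(x)/x$,
$$R_\Delta(T)=\sum_kY_k\le16KA+10C_0\sum_{i\ne1}\frac{\ell(\Delta_i)}{\Delta_i}.$$

For the gap-free bound, (17) with $f\equiv1$ gives $\sum_km_k\sigma_k\le2T$. Sum (15), using the same $r\ge2$ in (4) for every epoch:
$$R_\Delta(T)\le16KA+48\cdot2^{-r}T+24K\,2^rL_r.\tag{21}$$
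Let $\Lambda=\ln(\ln(e+T/K)/\delta)\ge\ln2$. If $T\le16K\Lambda$, then $R_\Delta(T)\le T\le4\sqrt{KT\Lambda}$.

Otherwise choose $r\geq2$ with $\sqrt{T/(K\Lambda)}\le2^r<2\sqrt{T/(K\Lambda)}$. Then $r=O(\ln(e+T/K))$, so $L_r=O(\Lambda)$. Inequality (21) becomes $R_\Delta(T)\le16KA+O(\sqrt{KT\Lambda})$, which proves (iii).

The last assertion of the theorem holds because Lemma IV.1 allows arbitrary reported outcomes, and Lemma IV.2 counts only flips involving arm 1. □

### F. Proof of Theorem IV.5

Theorem IV.3 shows that (b) implies (a).

Assume (a). Since $f>0$, a finite value of $R_f(\infty)$ forces the winner to be played infinitely often. So the learners in (a) are $(A,\delta)$-robust. Fix $K=\max\{2,\lceil48C_f\rceil\}$, and let $0<x\le\frac12$ and $0<\varepsilon\le x/K$.

Because $\delta<\frac14$, the event in Theorem III.2 intersects the event in (a). Thus, for every $A\ge1$,
$$f(x)\frac{KA}{24x}\le C_f\big(f(x)H(x)+Kf(\varepsilon)H(\varepsilon)\big).$$
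Divide by $A$, let $A\to\infty$, and use $C_f\le K/48$. This gives
$$\frac{f(x)}x\le K\,\frac{f(\varepsilon)}\varepsilon\qquad\text{for }\varepsilon\le x/K.\tag{22}$$
For $x/K<\varepsilon\le x$, apply (22) at $x/K$ and use the monotonicity of $f$:
$$\frac{f(x)}x\le K^2\,\frac{f(x/K)}x\le K^2\,\frac{f(\varepsilon)}\varepsilon.$$

Now define
$$\tilde f(x)=x\inf_{0<\varepsilon\le x}\frac{f(\varepsilon)}\varepsilon=\inf_{0<s\le1}\frac{f(sx)}s.$$
The first expression shows that $\tilde f(x)/x$ is nonincreasing, and the second shows that $\tilde f$ is nondecreasing. The preceding inequalities give $f/K^2\le\tilde f\le f$. So $\tilde f$ is admissible, and (b) holds. □
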